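# Convergence of multi-block proximal alternating iterations: A short proof without the Kurdyka–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bao, Ji, Quan and Zuowei Shen showed that a bounded sequence produced by their hybrid proximal alternating method on a semi-algebraic objective converges to a critical point. Their proof rests on the non-smooth Kurdyka–Łojasiewicz (KL) inequality and on an abstract convergence theorem derived from it. This paper gives a short proof that uses neither. Each iterate is compared with a selected point having the same objective value. The selected points form a sequence of finite length, by a count of polynomial roots, and one inequality transfers this bound to the iterates. Beyond elementary analysis, only the Tarski–Seidenberg theorem is used. The argument also covers accelerated dictionary learning with any number of atoms. An example shows that the uniform step-size margin, which the original proof uses implicitly, cannot be dropped.

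**Index Terms**—proximal alternating methods, semi-algebraic functions, talweg, dictionary learning, convergence analysis

## 1 Introduction

In dictionary learning, a data matrix $Y$ is approximated by a product $DC^\top$, where the atoms $D_1,\dots,D_m$ (the columns of $D$) are unit vectors and $C$ is sparse. One model, with $\lambda,M>0$, is

$$\min_{C,D}\ \tfrac12\|Y-DC^\top\|^2+\lambda\|C\|_0\quad\text{subject to }\ \|D_i\|=1,\ \ |C_{\ell i}|\le M. \tag{1}$$

Here $\|C\|_0$ counts the nonzero entries of $C$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 1.1 Overview of the problem

For (1) and related models, Bao et al. [1] update one block of variables at a time, by either a proximal step or a linearized proximal step. Their main result [1, Theorem 3.7] says that the whole sequence of iterates, if bounded, converges to a critical point.

The decrease of the objective readily shows that the step lengths $d_k=\|x^{k+1}-x^k\|$ are square-summable. The difficulty is to prove that they are summable.

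### 1.2 Motivations and contributions

The shortest previous route known to us is that of [2], [3], which [1] follows. After proving sufficient decrease, it needs:

- (a) a subgradient bound, obtained by subdifferential calculus;
- (b) continuity of the objective along convergent subsequences;
- (c) the KL inequality for lower semi-continuous semi-algebraic functions;
- (d) a uniformization or trapping argument that makes this local inequality applicable to all late iterates;
- (e) a summation that uses the concavity of the desingularizing function.

Item (c) is a substantial theorem, and convergence proofs quote it. It is derived in [4] from Whitney stratifications, a projection formula for subgradients and the smooth inequality of [5].

Our proof replaces (a) and (b) by one inequality between function values, obtained from the mean value theorem. It replaces (c)–(e) by the estimate

$$c\,d_k^2\le K\ell_k(d_{k-1}+\ell_k),$$

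where $c,K>0$ are constants and the $\ell_k$ are lengths of consecutive chords of a bounded semi-algebraic curve. A root count gives $\sum\ell_k<\infty$, and $\sum d_k<\infty$ follows. No KL inequality is assumed or proved along the way. The curve is never differentiated and need not be continuous. The complete proof is in Appendix A.

## 2 Related Work

The KL analysis of non-smooth descent methods was developed by Attouch and Bolte [6], by Attouch, Bolte and Svaiter [2], and by Bolte, Sabach and Teboulle [3]. Later treatments include the metric approach of Lewis and Tian [7], the length bounds of Josz [8], and the framework of Xu, Li and Pong [9] for approximate subgradients. All of these use a KL inequality. Finite length can be proved without it through self-contractedness [10], but that argument concerns convex problems.

The closest idea to ours is the *talweg*, a curve that passes through the least steep points of the level sets. It appears in Kurdyka's work [5], and D'Acunto and Kurdyka [11] bound the length of gradient trajectories by its length. Bolte, Daniilidis, Ley and Mazet [12] characterize the KL inequality for semiconvex functions through talwegs of finite length. Related selection arguments are used by Ioffe [13] for non-smooth functions, and by Daniilidis and Drusvyatskiy [14] for sweeping processes. The curve used below is a variant of the talweg.

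Several smaller devices are also borrowed. The sufficient decrease estimate is the usual one [1], [3], and the final summation is of the kind used in [6]. Lexicographic selection is a standard form of definable choice [15]. Computing a variation by counting level crossings goes back to Banach [16].

What this paper adds is a definition of the talweg through a closed inequality between function values, modeled on proximal subgradients [17] and valid on a fixed cube. Because the inequality is not infinitesimal, it can be applied directly to two points of the curve. This removes the passage through derivatives and desingularizing functions. We do not know of an earlier proof of this form.

## 3 Numerical Algorithm

### 3.1 Preliminaries on non-convex analysis

**Definition 3.1.** Let $H:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $x$. We call $x$ *Fréchet critical* if

$$\liminf_{y\to x,\ y\ne x}\frac{H(y)-H(x)}{\|y-x\|}\ge0 .$$

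At such a point, $0$ belongs to the Fréchet subdifferential and hence to the limiting subdifferential. So $x$ is critical in the sense of [1, Definition 3.1].

**Definition 3.2.** A subset of $\mathbb R^n$ is *semi-algebraic* if membership in it is determined by the signs ($-$, $0$ or $+$) of finitely many real polynomials. A function is semi-algebraic if its graph, taken over the points where it is finite, is semi-algebraic.

We quote one result.

**Theorem 3.3** (Tarski–Seidenberg; see [18, Section 2.2]). *A set defined from finitely many semi-algebraic conditions by Boolean operations and quantifiers over real variables is semi-algebraic.*

This closure property says nothing about lengths or convergence. It is also a prerequisite of item (c) above.

### 3.2 Problem formulation

Write $x=(x_0,\dots,x_N)\in\mathbb R^n$ with $x_i\in\mathbb R^{n_i}$. The objective is

$$H(x)=P(x)+\sum_{i=0}^N r_i(x_i). \tag{2}$$

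**Assumption 3.4.**

1. $H$ is semi-algebraic.
2. Every $r_i$ is proper and lower semi-continuous.
3. $P$ is $C^1$, with a gradient that is Lipschitz on bounded sets.

These are three of the five conditions in [1, Assumption 3.5]. Neither $P$ nor the $r_i$ need be semi-algebraic individually.

### 3.3 Multi-block proximal alternating iterations

Put $P_i^k(u)=P(x_0^{k+1},\dots,x_{i-1}^{k+1},u,x_{i+1}^k,\dots,x_N^k)$.

**Algorithm 1** ([1]). For $k=0,1,\dots$ and $i=0,\dots,N$, choose

$$x_i^{k+1}\in\operatorname*{argmin}_u\ \big\{Q_i^k(u)+r_i(u)\big\}, \tag{3}$$

where $Q_i^k$ is one of the functions

$$Q_i^k(u)=P_i^k(u)+\tfrac{\mu_i^k}{2}\|u-x_i^k\|^2, \tag{4a}$$

$$Q_i^k(u)=P_i^k(x_i^k)+\langle\nabla P_i^k(x_i^k),u-x_i^k\rangle+\tfrac{\mu_i^k}{2}\|u-x_i^k\|^2. \tag{4b}$$

The choice between the proximal step (4a) and the linearized step (4b) may depend on both $i$ and $k$. Since $H(x^1)$ is finite, we may shift the index and assume that $H(x^0)$ is finite.

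**Remark 3.5** (Step sizes). For some constants $0<a\le b$, we require

$$a\le\mu_i^k\le b,\qquad\text{and}\qquad \mu_i^k\ge L_i^k+a\ \text{ whenever (4b) is used.} \tag{5}$$

Here $L_i^k$ is a Lipschitz constant of $\nabla P_i^k$. It only has to be valid on the segment $[x_i^k,x_i^{k+1}]$.

The second requirement is printed as $\mu_i^k>L_i^k$ in [1, Remark 3.6]. The proof in [1, Appendix A], however, takes these differences to have a positive lower bound, denoted there by $2\rho_1$. After decreasing $a$, that is exactly (5). The rule $\mu=\max(\rho L,a_0)$, with $\rho>1$ and $a_0>0$, used in the algorithms of [1] has margin at least $(1-1/\rho)a_0$. Section 4 shows that the theorem is false without a uniform margin.

**Theorem 3.6** (Global convergence; [1, Theorem 3.7]). *Suppose that Assumption 3.4 and (5) hold. Then every bounded sequence generated by Algorithm 1 satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$ and converges to a Fréchet critical point of $H$.*

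The proof is given in Appendix A.

### 3.4 Application to accelerated dictionary learning

The accelerated method for (1), Algorithm 2 of [1], has an extra refitting step and is not an instance of Algorithm 1. Let $P=\frac12\|Y-DC^\top\|^2$, and let $H$ be the objective of (1), set to $+\infty$ outside the feasible set. In the form analyzed in [1, Appendix B], an iteration consists of the following moves, each using the current values of the other variables.

1. Update $C$ by a linearized step, and call the result $V$.
2. For $i=1,\dots,m$, update $D_i$ by a proximal step. Then *refit* the column $C_i$: minimize $P$ over the columns that have entries in $[-M,M]$ and vanish wherever $V_i$ does.

**Theorem 3.7** ([1, Theorem 3.10]). *From a feasible starting point, and with step sizes satisfying (5), these iterates converge to a Fréchet critical point of $H$.*

The proof in [1] is written out for $m=1$. Appendix B treats every $m$.

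## 4 An Example on the Step Sizes

The condition $\mu_i^k\ge L_i^k+a$ cannot be weakened to $\mu_i^k>L_i^k$. Take three scalar blocks $(s,u,v)$ and

$$P(s,u,v)=\tfrac12\big[s^2+(2+s)^2u^2+(2-s)^2v^2\big].$$

Let $r_0$ be $0$ on $\{-1,1\}$ and $+\infty$ elsewhere, and let $r_1=r_2=0$. All five conditions of [1, Assumption 3.5] hold.

Start at $(1,2,1)$ and put $h_k=4^{-k}$. Update $s$ by (4b) with $\mu_0^k=1+6h_k^2$. Update $u$ and $v$ by (4a), with $(\mu_1^k,\mu_2^k)=(\frac17,9)$ for even $k$ and $(9,\frac17)$ for odd $k$. All these parameters lie in $[\frac17,9]$. We claim that

$$x^k=(1,2h_k,h_k)\ \text{ for even }k,\qquad x^k=(-1,h_k,2h_k)\ \text{ for odd }k.$$

Assume this for an even $k$. The function $P_0^k$ is quadratic, with second derivative $L_0^k=1+5h_k^2<\mu_0^k$. Hence

$$Q_0^k(s)=P(s,2h_k,h_k)+\tfrac12h_k^2(s-1)^2,\qquad Q_0^k(-1)-Q_0^k(1)=-10h_k^2<0.$$

So $s$ becomes $-1$, and $P$ becomes $\frac12(1+u^2+9v^2)$. The next two steps multiply $u$ by $\frac18$ and $v$ by $\frac12$, which gives $(-1,h_{k+1},2h_{k+1})$. The odd case follows from the symmetry $(s,u,v)\mapsto(-s,v,u)$. Thus the sequence is bounded and does not converge.

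## 5 Summary and Future Work

Global convergence of the hybrid proximal alternating method follows from two elementary inequalities and a comparison with one semi-algebraic curve. The argument uses semi-algebraicity directly, so it does not cover the more general KL functions allowed in [2], [3]. We also have not derived convergence rates. It would be interesting to obtain them from the same comparison, and to extend the comparison to inertial methods.

## Appendix A: Proof of Theorem 3.6

Choose $R$ so that all iterates lie in $[-R+1,R-1]^n$. Put $\mathcal B=[-R,R]^n$ and $d_k=\|x^{k+1}-x^k\|$. The first lemma contains everything we need about the algorithm.

**Lemma A.1.** *There are $c,K>0$ such that, for all $k\ge0$ and all $y\in\mathcal B$,*

$$c\,d_k^2\le H(x^k)-H(x^{k+1}), \tag{6}$$

$$H(x^{k+1})\le H(y)+K\|y-x^{k+1}\|\big(d_k+\|y-x^{k+1}\|\big). \tag{7}$$

*Proof.* We have $Q_i^k(x_i^k)=P_i^k(x_i^k)$ and, by (5),

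$$Q_i^k(x_i^{k+1})\ge P_i^k(x_i^{k+1})+\tfrac a2\|x_i^{k+1}-x_i^k\|^2 .$$

For (4b), this uses the bound $\frac12L_i^k\|x_i^{k+1}-x_i^k\|^2$ on the first-order Taylor remainder. By (3), updating block $i$ therefore lowers $H$ by at least $\frac a2\|x_i^{k+1}-x_i^k\|^2$. Summing over $i$ gives (6) with $c=a/2$.

For (7), put $E(y)=\sum_iQ_i^k(y_i)-P(y)$. Then $H(y)+E(y)=\sum_i(Q_i^k+r_i)(y_i)$, so $x^{k+1}$ minimizes $H+E$ by (3). For $y\in\mathcal B$,

$$\nabla_iE(y)=\nabla_iP(w)-\nabla_iP(y)+\mu_i^k(y_i-x_i^k), \tag{8}$$

where $w=(x_0^{k+1},\dots,x_{i-1}^{k+1},w_i,x_{i+1}^k,\dots,x_N^k)\in\mathcal B$, with $w_i=y_i$ for (4a) and $w_i=x_i^k$ for (4b). Each block of $w$ is the corresponding block of $x^k$, $x^{k+1}$ or $y$. Hence both $\|w-y\|$ and $\|y_i-x_i^k\|$ are at most $d_k+\|y-x^{k+1}\|$. If $\Lambda$ is a Lipschitz constant of $\nabla P$ on $\mathcal B$, it follows that

$$\|\nabla E(y)\|\le K\big(d_k+\|y-x^{k+1}\|\big),\qquad K=(N+1)(\Lambda+b).$$

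Now $H(x^{k+1})\le H(y)+E(y)-E(x^{k+1})$, and the mean value theorem on the segment $[x^{k+1},y]$ gives (7). □

**Lemma A.2.** *Let $\mathcal T\subset\mathbb R$, and let $f:\mathcal T\to[-R,R]$ be semi-algebraic. If $t_1\ge t_2\ge\cdots$ lie in $\mathcal T$, then $\sum_k|f(t_k)-f(t_{k+1})|<\infty$.*

*Proof.* By Theorem 3.3, membership in $\{(t,s):t\in\mathcal T,\ f(t)>s\}$ is determined by the signs of finitely many nonzero polynomials $p_j(t,s)$. Let $q$ be the sum of their degrees. Let $I_k$ be the set of $s$ such that exactly one of $f(t_k)$ and $f(t_{k+1})$ exceeds $s$. This is a subinterval of $[-R,R]$ of length $|f(t_k)-f(t_{k+1})|$.

Fix $s$. Those $p_j(\cdot,s)$ that are not identically zero have at most $q$ roots in total. If $s\in I_k$, one of them has different signs at $t_k$ and $t_{k+1}$. Then $[t_{k+1},t_k]$ is a non-degenerate interval containing one of these roots. Since $(t_k)$ is monotone, each root lies in at most two such intervals.

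Thus every $s$ belongs to at most $2q$ of the $I_k$. Integrating over $s\in[-R,R]$ bounds their total length by $4qR$. □

*Proof of Theorem 3.6.*

**Step 1: Selecting one point on each level.** Let $\mathcal S$ be the set of $(t,e,x)\in\mathbb R\times[0,\infty)\times\mathcal B$ such that

$$H(x)\le t\le H(y)+K\|y-x\|\big(e+\|y-x\|\big)\qquad\text{for all }y\in\mathcal B\cap\operatorname{dom}H. \tag{9}$$

This set is semi-algebraic by Theorem 3.3. It is closed, because $H$ is lower semi-continuous and, for each fixed $y$, the right side of (9) is continuous in $(e,x)$. Taking $y=x$ shows that $H(x)=t$ on $\mathcal S$.

Let $\mathcal T$ be the projection of $\mathcal S$ onto the $t$-axis. For $t\in\mathcal T$, let $(e(t),z(t))$ be the lexicographically smallest $(e,x)$ with $(t,e,x)\in\mathcal S$. That is, minimize $e$ first, and then each coordinate of $x$ in turn. These minima exist because $\mathcal S$ is closed, $e\ge0$ and $\mathcal B$ is compact. Being lexicographically smallest is expressed by a quantified formula, so $z:\mathcal T\to\mathcal B$ and its coordinates are semi-algebraic by Theorem 3.3.

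**Step 2: Comparing lengths.** For $k\ge1$, put $t_k=H(x^k)$. This sequence is non-increasing by (6). By (7),

$$(t_k,d_{k-1},x^k)\in\mathcal S, \tag{10}$$

so $t_k\in\mathcal T$ and $e(t_k)\le d_{k-1}$. Put $\ell_k=\|z(t_{k+1})-z(t_k)\|$. Lemma A.2, applied to each coordinate of $z$, gives $\sum_k\ell_k<\infty$.

Apply (9) to the triple $(t_k,e(t_k),z(t_k))$ and the point $y=z(t_{k+1})$, for which $H(y)=t_{k+1}$. Together with (6), this gives

$$c\,d_k^2\ \le\ t_k-t_{k+1}\ \le\ K\ell_k\,(d_{k-1}+\ell_k).$$

By the arithmetic–geometric mean inequality,

$$2d_k\le \tfrac Kc\,\ell_k+(d_{k-1}+\ell_k).$$

Summing over $k=1,\dots,J$ and cancelling yields

$$\sum_{k=1}^J d_k\le d_0+\Big(1+\frac Kc\Big)\sum_{k=1}^\infty\ell_k\qquad\text{for every }J.$$

Hence $\sum_kd_k<\infty$, and $x^k$ converges to a point $x^*$ in the interior of $\mathcal B$.

**Step 3: Identifying the limit.** The lower semi-continuous function $H$ is bounded below on $\mathcal B$, so $t_k$ has a finite limit $t^*$. Since $\mathcal S$ is closed, (10) gives $(t^*,0,x^*)\in\mathcal S$. This says that $H(x^*)=t^*$ and

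$$H(y)\ge H(x^*)-K\|y-x^*\|^2\qquad\text{for all }y\in\mathcal B.$$

Therefore $x^*$ is Fréchet critical. □

## Appendix B: Proof of Theorem 3.7

The function $H$ is semi-algebraic, lower semi-continuous and nonnegative. Its domain is compact, so we can choose $\mathcal B$ to contain the domain in its interior.

Steps 1–3 above use only (6), (7) and $d_k\ge\|x^{k+1}-x^k\|$. We may therefore take $d_k$ to be the sum of the lengths of the $2m+1$ moves in iteration $k$. Every intermediate point of that iteration lies within $d_k$ of $x^{k+1}$. It suffices to verify (6) and (7) for all large $k$.

**Inequality (6).** As in Lemma A.1, a proximal or linearized move lowers $H$ by at least $a/2$ times its squared length. Since $\|D_i\|=1$, the function $P$ has the form $\frac12\|C_i-g\|^2+\text{const}$ in the column $C_i$, for some vector $g$. A refit thus projects $g$ onto a closed convex set containing the old column. It lowers $P$ by at least half the squared length of the move, and it does not increase $\|C\|_0$. The Cauchy–Schwarz inequality gives (6) with $c=\min(a,1)/(4m+2)$. In particular, $d_k\to0$.

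**Inequality (7).** Define $\varphi(0)=0$, $\varphi(\xi)=\lambda$ for $0<|\xi|\le M$, and $\varphi(\xi)=+\infty$ otherwise. The linearized step separates over entries: each entry $v$ of $V$ minimizes $\frac\mu2(\xi-U)^2+\varphi(\xi)$ for some $U$, where $\mu\le b$. If $0<|v|<M$, then $v=U$, and comparison with $\xi=0$ gives $\mu v^2\ge2\lambda$. So every nonzero entry of $V$ has magnitude at least

$$\theta=\min\big(M,\sqrt{2\lambda/b}\big).$$

Take $k$ so large that $d_k\le\theta/2$. Then refitting turns every nonzero entry of $V$ into a value $\hat\xi$ with $|\hat\xi|\ge\theta/2$.

Now regard each atom and each entry of $C$ as a separate block. The corresponding $r_j$ is the indicator function of the unit sphere for an atom, and $\varphi$ for an entry. Each block of $x^{k+1}$ minimizes $Q_j+r_j$, with $Q_j$ chosen as follows.

- For an atom, use the function (4a) from its update.
- For an entry at which $V$ vanishes, use its scalar term in (4b). Refitting leaves this entry unchanged.
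- For any other entry, with new value $\hat\xi$, use $P$ as a function of that entry $\xi$ just after the refit, plus $4\lambda\theta^{-2}(\xi-\hat\xi)^2$. Both terms are minimized over $[-M,M]$ at $\hat\xi$. At $\xi=0$ the added term is at least $\lambda$, which offsets the drop in $\varphi$.

Hence $x^{k+1}$ minimizes $H+E$, where $E(y)=\sum_jQ_j(y_j)-P(y)$. In all three cases, as in (8), we have for $y\in\mathcal B$

$$\nabla_jE(y)=\nabla_jP(w)-\nabla_jP(y)+\nu\,(y_j-\bar y_j).$$

Here $0\le\nu\le\max(b,8\lambda/\theta^2)$ and $\bar y_j\in\{x_j^k,x_j^{k+1}\}$. The point $w$ is one of the points visited during iteration $k$, possibly with block $j$ replaced by $y_j$. Both $\|w-y\|$ and $\|y_j-\bar y_j\|$ are therefore at most $d_k+\|y-x^{k+1}\|$. The mean value argument of Lemma A.1 now gives (7), with $K$ independent of $k$. □
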